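\documentclass[11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\qed}{\hfill $\Box$}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ttnn}[1]{\|#1\|_{\operatorname{TTNN}}}
\newcommand{\loss}{f_{n,\mathcal Y}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\Large\bf A Short Proof of the Error Bound for Low-Rank Tensor Learning\\ with Nonconvex Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Xia, Ng and Zhang, which bounds the distance from a low-rank tensor to every stationary point of a nonconvex regularized model. The existing argument compares the values of the regularizer at the two points. It needs the weak convexity of a spectral function, a formula for its subdifferential, and a consequence of the concave Mirsky inequality. We give a short proof that needs none of these. The error is projected onto the column space of the underlying tensor in the transformed domain, and one scalar function is differentiated. Weyl's inequality is the only perturbation result used. The theorem is obtained in full, with a smaller constant and with half the curvature requirement on the loss.
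\end{abstract}

\section{Introduction}

Low-rank tensor learning aims to estimate a tensor $\X^*\in\mathbb R^{n_1\times n_2\times n_3}$ from a small number $n$ of samples. A common estimator solves
\begin{equation}\label{model}
\min_{\X\in D}\ \loss(\X)+\beta G_\lambda(\X),
\end{equation}
where $\loss$ measures the fit to the data $\mathcal Y$, the set $D$ is convex, $\beta>0$, and $G_\lambda$ is a surrogate for the rank. Xia, Ng and Zhang \cite{XNZ} built $G_\lambda$ by applying a concave function, such as SCAD \cite{FanLi} or MCP \cite{MCP}, to the singular values in the transformed tensor singular value decomposition (SVD) \cite{SNZ}. Since this problem is nonconvex, an algorithm can only be expected to find a stationary point. Their main theorem \cite[Theorem 2]{XNZ} states that all stationary points are close to $\X^*$ when the loss satisfies a restricted strong convexity (RSC) condition. Our purpose is to give a simple proof of this theorem.

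\subsection{Error Bounds for Stationary Points}

Loh and Wainwright \cite{LW} proved the prototype of the theorem for sparse vectors, and the hypotheses and constants in \cite{XNZ} mirror theirs. Writing $\alpha_1$ for the curvature of the loss and $\mu$ for the concavity of the penalty, they required $\alpha_1>\frac34\mu$ (with $\beta=1$), and noted that their argument allows any factor above $\frac12$.

For matrices, Gui et al.\ \cite{Gui} analyzed global minimizers, and Li and Wu \cite{LiWu1,LiWu2} treated stationary points under $\alpha_1>\mu$. For tensors, Yao et al.\ \cite{Yao} considered penalties on the unfolding matrices. More recently, Song et al.\ \cite[Theorem 5]{SLLZ} gave a bound in terms of the tubal rank, with the same numerical constants as \cite{LW}, for stationary points inside a ball on which a local RSC condition holds.

\subsection{Concave Functions of Singular Values}\label{sec:old}

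Let $g:[0,\infty)\to[0,\infty)$ be concave with $g(0)=0$, and put $\phi(\mathbf M):=\sum_jg(\sigma_j(\mathbf M))$. The proof in \cite{XNZ} rests on eight lemmas, numbered here as in the arXiv version. Lemmas 10--12 compute $\partial G_\lambda$ from the theorem of Lewis and Sendov \cite{LS}. Lemmas 5--7 concern weak convexity, and reduce the problem to a difference of values of $\phi$. Lemmas 8 and 9 bound this difference by
\begin{equation}\label{old}
\phi(\mathbf A)-\phi(\mathbf X)\le\sum_{j\le r}g(\sigma_j(\mathbf A-\mathbf X))-\sum_{j>r}g(\sigma_j(\mathbf A-\mathbf X)),\qquad r=\rank(\mathbf A).
\end{equation}

This last step is the difficult one. It is deduced in \cite{XNZ} from Lemma 8 there, which asserts that $\sum_{j>r}g(\sigma_j(\mathbf A-\mathbf X))\le\sum_{j>r}g(\sigma_j(\mathbf X))$, and which fails for $\mathbf A=\operatorname{Diag}(1,0)$ and $\mathbf X=\operatorname{Diag}(0,1)$. Inequality (\ref{old}) is nevertheless true. It follows by taking $\mathbf B=\mathbf A-\mathbf X$ in the concave Mirsky inequality
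\[
\sum_j|g(\sigma_j(\mathbf A))-g(\sigma_j(\mathbf B))|\le\phi(\mathbf A-\mathbf B),
\]
a conjecture of Miao proved by Yue and So \cite{YueSo} and Audenaert \cite{Aud}, with a simpler proof by Foucart \cite{Fou}. One can instead combine the subadditivity of $\phi$ \cite{Rot,Tho} with the decomposition of Recht et al.\ \cite[Lemma 3.4]{RFP}, as in \cite{LiWu1,LiWu2}. However, this puts $2r$ in place of $r$ and loses a factor $\sqrt2$ in the theorem.

\subsection{The Contribution}

We do not compare the values of the regularizer at the stationary point and at $\X^*$. Stationarity involves only its slope at the stationary point in the direction of $\X^*$, and this slope is easy to bound directly. After one projection, the bound reduces to the scalar inequality $g'(x)\ge\max\{0,\,g'(0)-\mu x\}$ and the Cauchy--Schwarz inequality. Thus inequality (\ref{old}), the weak convexity of $G_\lambda$ and the formula for $\partial G_\lambda$ all drop out, and two short lemmas replace the eight above.

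Several ingredients are borrowed. The division into the cases of large and small error comes from \cite{LW,XNZ}. Lemma \ref{lem:rankone} is a special case of Rotfel'd's inequality \cite{Rot,Tho}, and we include its proof by the classical summation by parts of majorization theory. Splitting the error along the singular spaces of the underlying matrix is standard \cite{RFP}, although we use only the column space. To our knowledge, the new part is Lemma \ref{lem:key} and its use in place of (\ref{old}).

After fixing notation below, we state the model and the error bound in Section \ref{sec:model} and conclude in Section \ref{sec:conc}. Appendices A and B contain the entire proof. Appendix C, which is not needed for it, determines the optimal curvature threshold.

\subsection{Preliminaries}

Table \ref{tab} collects our notation. Tensors are real and of size $n_1\times n_2\times n_3$. The unitary matrix $\mathbf U\in\mathbb C^{n_3\times n_3}$ is fixed.

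\begin{table}[ht]
\caption{Notations}\label{tab}
\centering\small
\begin{tabular}{l|l}
\toprule
Notation & Meaning\\
\midrule
$\mathbf M^H$ & Conjugate transpose\\
$\sigma_j(\mathbf M)$ & $j$-th largest singular value, taken to be $0$ for all $j>\rank(\mathbf M)$\\
$\|\cdot\|_*$, $\|\cdot\|$, $\|\cdot\|_F$ & Nuclear, spectral and Frobenius norms\\
$\langle\X,\Z\rangle$, $\|\X\|_\infty$ & $\sum_{i,j,k}\X_{ijk}\Z_{ijk}$ and $\max_{i,j,k}|\X_{ijk}|$\\
$\X^{\langle k\rangle}$ & $k$-th frontal slice\\
$\widehat{\X}_{\mathbf U}^{\langle i\rangle}$ & Transformed slice $\sum_k\mathbf U_{ik}\X^{\langle k\rangle}$\\
$\overline{\X}$ & Block diagonal matrix with blocks $\widehat{\X}_{\mathbf U}^{\langle 1\rangle},\ldots,\widehat{\X}_{\mathbf U}^{\langle n_3\rangle}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}\label{def:sub}\cite[Definition 8.3]{RW}
Let $G$ be a continuous real function of a tensor. Then $\Z$ is a regular subgradient of $G$ at $\X$ if $G(\X+\mathcal V)\ge G(\X)+\langle\Z,\mathcal V\rangle+o(\|\mathcal V\|_F)$ as $\mathcal V\to0$. The set $\partial G(\X)$ consists of all limits of regular subgradients at points $\X^k\to\X$.
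\end{definition}

\begin{definition}\cite{SNZ}
The transformed tensor nuclear norm and the tensor spectral norm are $\ttnn{\X}:=\|\overline{\X}\|_*$ and $\|\X\|_{\mathbf U}:=\|\overline{\X}\|$. The transformed multi-rank of $\X$ lists the ranks of the $n_3$ blocks of $\overline{\X}$.
\end{definition}

The linear map $\X\mapsto\overline{\X}$ preserves inner products. Hence $\|\overline{\X}\|_F=\|\X\|_F$, and H\"older's inequality reads $|\langle\Z,\X\rangle|\le\|\Z\|_{\mathbf U}\ttnn{\X}$. We also use the following case of Weyl's inequality \cite[Theorem 3.3.16(a)]{HJ}:
\begin{equation}\label{weyl}
\sigma_{j+k}(\mathbf M)\le\sigma_j(\mathbf M-\mathbf B)\qquad\text{for all } j\ge1,\ \text{if } \rank(\mathbf B)\le k.
\end{equation}

\section{The Nonconvex Model}\label{sec:model}

As in \cite{XNZ}, the loss in (\ref{model}) is differentiable, the feasible set is
\[
D:=\{\X:\ \|\X\|_\infty\le c,\ \ttnn{\X}\le t\}
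\]
with given $c,t>0$, and the underlying tensor $\X^*$ belongs to $D$. The regularizer is
\[
G_\lambda(\X):=\sum_{i=1}^{n_3}\sum_{j}g_\lambda\big(\sigma_j(\widehat{\X}_{\mathbf U}^{\langle i\rangle})\big)=\sum_jg_\lambda(\sigma_j(\overline{\X})).
\]

\begin{assumption}\label{ass}
The function $g_\lambda$ is continuous on $[0,\infty)$, and there are $k_0,\mu>0$ such that:

(i) $g_\lambda(0)=0$, and $g_\lambda$ is non-decreasing and concave;

(ii) $g_\lambda$ is differentiable on $(0,\infty)$, and $g_\lambda'(x)\to\lambda k_0>0$ as $x\to0^+$;

(iii) $g_\lambda(x)+\frac\mu2x^2$ is convex on $(0,\infty)$.
\end{assumption}

\begin{remark}
This is Assumption 1 of \cite{XNZ} without its redundant parts. Continuity at $0$, which is taken for granted there, has been written out.
\end{remark}

From now on we write $g:=g_\lambda$, $L:=\lambda k_0$ and $g'(0):=L$. Since $g'$ is non-increasing and $g'(x)+\mu x$ is non-decreasing, we have
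\begin{equation}\label{scalar}
g(x)\le Lx,\qquad g'(x)\ge0,\qquad g'(x)\ge L-\mu x\qquad\text{for all }x\ge0.
\end{equation}

A tensor $\tilde{\X}\in D$ is a stationary point of (\ref{model}) if some $\Z\in\partial G_\lambda(\tilde{\X})$ satisfies
\begin{equation}\label{stat}
\langle\nabla\loss(\tilde{\X})+\beta\Z,\ \X-\tilde{\X}\rangle\ge0\qquad\text{for all }\X\in D.
\end{equation}
This covers the notion used in \cite[Appendix E]{XNZ}, where the inequality holds on the whole box $\|\X\|_\infty\le c$.

\subsection{Statistical Guarantee}

Let $d:=n_1n_2n_3$. The RSC condition \cite{LW,XNZ} with constants $\alpha_1,\alpha_2>0$ and $\tau_1,\tau_2\ge0$ requires that, for every tensor $\mathcal V$,
\begin{equation}\label{rsc}
\langle\nabla\loss(\X^*+\mathcal V)-\nabla\loss(\X^*),\mathcal V\rangle\ge
\begin{cases}
\alpha_1\|\mathcal V\|_F^2-\tau_1\frac{\log d}{n}\ttnn{\mathcal V}^2,&\|\mathcal V\|_F\le1,\\[3pt]
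\alpha_2\|\mathcal V\|_F-\tau_2\sqrt{\frac{\log d}{n}}\ttnn{\mathcal V},&\|\mathcal V\|_F>1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm}
Let Assumption \ref{ass} and condition (\ref{rsc}) hold, and suppose that
\begin{equation}\label{param}
\begin{gathered}
\frac{4}{\beta k_0}\max\left\{\|\nabla\loss(\X^*)\|_{\mathbf U},\ \alpha_2\sqrt{\frac{\log d}{n}}\right\}\le\lambda\le\frac{\alpha_2}{6t\beta k_0},\\
n\ge\frac{16t^2\max\{\tau_1^2,\tau_2^2\}}{\alpha_2^2}\log d.
\end{gathered}
\end{equation}
Let $(r_1,\ldots,r_{n_3})$ be the transformed multi-rank of $\X^*$, and put $r:=\sum_{i=1}^{n_3}r_i$. If $\alpha_1>\frac38\beta\mu$, then every stationary point $\tilde{\X}$ of (\ref{model}) satisfies
\begin{equation}\label{new}
\|\tilde{\X}-\X^*\|_F\le\frac{\sqrt{130}\,\beta\lambda k_0\sqrt r}{8\alpha_1-3\beta\mu}.
\end{equation}
In particular, if $\alpha_1>\frac34\beta\mu$, then
\begin{equation}\label{orig}
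\|\tilde{\X}-\X^*\|_F\le\frac{6\beta\lambda k_0\sqrt r}{4\alpha_1-3\beta\mu}.
\end{equation}
\end{theorem}

Theorem \ref{thm} is proved in Appendix B. Its last assertion is exactly \cite[Theorem 2]{XNZ}. A small change in the proof lowers the curvature requirement to its optimal value, as Appendix C shows.

\begin{Prop}\label{prop}
In Theorem \ref{thm}, the condition $\alpha_1>\frac38\beta\mu$ may be weakened to $\alpha_1>\frac5{16}\beta\mu$ if the right side of (\ref{new}) is replaced by $24\beta\lambda k_0\sqrt r/(16\alpha_1-5\beta\mu)$. For $\alpha_1=\frac5{16}\beta\mu$, no bound proportional to $\sqrt r$ holds in general.
\end{Prop}

\section{Concluding Remarks}\label{sec:conc}

We have derived the error bound of Xia, Ng and Zhang from one estimate of a directional derivative. The tensor structure enters only through the linear isometry $\X\mapsto\overline{\X}$, so the same proof covers low-rank matrices and sparse vectors with concave penalties. The theorem is deterministic. The verification of the RSC condition for particular losses and the convergence of algorithms are separate questions, which we have not addressed. It would be of interest to find the best numerator in (\ref{new}).

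\section*{Appendix A. Auxiliary Lemmas}

\begin{lemma}\label{lem:rankone}
If $\mathbf M=\mathbf M_1+\cdots+\mathbf M_N$ is a sum of complex matrices of rank at most one, then
\[
\sum_jg(\sigma_j(\mathbf M))\le\sum_{j=1}^Ng(\|\mathbf M_j\|_*).
\]
\end{lemma}
\textbf{Proof.}
Put $\sigma_j:=\sigma_j(\mathbf M)$, which vanishes for $j>N$. Order the terms so that $w_j:=\|\mathbf M_j\|_*$ is non-increasing. Since $\mathbf M_1+\cdots+\mathbf M_{k-1}$ has rank at most $k-1$, inequality (\ref{weyl}) gives
\[
\sum_{j=k}^N\sigma_j\le\|\mathbf M_k+\cdots+\mathbf M_N\|_*\le\sum_{j=k}^Nw_j,\qquad k=1,\ldots,N.
\]
The numbers $g'(w_j)$ are nonnegative and non-decreasing in $j$, so $g'(w_j)=b_1+\cdots+b_j$ with all $b_k\ge0$. By concavity,
\[
\sum_{j=1}^N\big(g(\sigma_j)-g(w_j)\big)\le\sum_{j=1}^Ng'(w_j)(\sigma_j-w_j)=\sum_{k=1}^Nb_k\sum_{j=k}^N(\sigma_j-w_j)\le0.
\]
\qed

\begin{lemma}\label{lem:key}
Let $\X$ be any tensor, $\Z\in\partial G_\lambda(\X)$, $\Delta:=\X-\X^*$ and $r:=\rank(\overline{\X^*})$. Then
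\begin{equation}\label{crude}
-\langle\Z,\Delta\rangle\le L\ttnn{\Delta},
\end{equation}
and for every $\theta\in[0,1]$,
\begin{equation}\label{key}
-\langle\Z,\Delta\rangle+\theta L\ttnn{\Delta}\le\sqrt{(1+\theta)^2+\theta^2}\;L\sqrt r\,\|\Delta\|_F+\theta\mu\|\Delta\|_F^2.
\end{equation}
\end{lemma}
\textbf{Proof.}
Both inequalities are preserved under limits of the pair $(\X,\Z)$. By Definition \ref{def:sub}, we may therefore assume that $\Z$ is a regular subgradient.

\textbf{Step 1} (projection). Let $\mathbf P$ be the orthogonal projector onto the column space of $\overline{\X^*}$, and let $\mathbf Q:=\mathbf I-\mathbf P$. Take an SVD $\overline{\X}=\sum_j\sigma_j\mathbf u_j\mathbf v_j^H$ with all $\sigma_j>0$, and put $a_j:=\|\mathbf Q\mathbf u_j\|_2\in[0,1]$. Since $\mathbf Q\overline\Delta=\mathbf Q\overline{\X}$, we have
\begin{equation}\label{split}
\overline\Delta=\mathbf P\overline\Delta+\sum_j\sigma_j(\mathbf Q\mathbf u_j)\mathbf v_j^H.
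\end{equation}
The families $\{\mathbf v_j\}$ and $\{\mathbf u_j\}$ are orthonormal and $\rank(\mathbf P)=r$, so
\begin{equation}\label{sums}
\sum_j\sigma_j^2a_j^2=\|\mathbf Q\overline\Delta\|_F^2,\qquad
\sum_j(1-a_j)^2\le\sum_j(1-a_j^2)=\sum_j\|\mathbf P\mathbf u_j\|_2^2\le r.
\end{equation}

\textbf{Step 2} (differentiation). For $s\ge0$, identity (\ref{split}) gives
\[
\overline{\X}-s\overline\Delta=\sum_j\sigma_j(\mathbf u_j-s\mathbf Q\mathbf u_j)\mathbf v_j^H-s\mathbf P\overline\Delta,
\]
where $\|\mathbf u_j-s\mathbf Q\mathbf u_j\|_2^2=1-(2s-s^2)a_j^2$. Expand $\mathbf P\overline\Delta$ into rank-one terms by its own SVD. Then Lemma \ref{lem:rankone} and $g(x)\le Lx$ yield
\[
G_\lambda(\X-s\Delta)\le h(s):=\sum_jg\Big(\sigma_j\sqrt{1-(2s-s^2)a_j^2}\Big)+sL\|\mathbf P\overline\Delta\|_*.
\]
Here $h(0)=G_\lambda(\X)$. As $\Z$ is regular, it follows that $h(s)\ge h(0)-s\langle\Z,\Delta\rangle+o(s)$ as $s\to0^+$. Hence
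\begin{equation}\label{slope}
-\langle\Z,\Delta\rangle\le h'(0)=L\|\mathbf P\overline\Delta\|_*-\sum_j\sigma_ja_j^2\,g'(\sigma_j).
\end{equation}
This proves (\ref{crude}), because $g'\ge0$ and $\|\mathbf P\overline\Delta\|_*\le\|\overline\Delta\|_*$.

\textbf{Step 3} (Cauchy--Schwarz). By (\ref{split}), $\ttnn{\Delta}\le\|\mathbf P\overline\Delta\|_*+\sum_j\sigma_ja_j$. By (\ref{scalar}), $g'(\sigma_j)\ge\theta g'(\sigma_j)\ge\theta(L-\mu\sigma_j)$. Combining these with (\ref{slope}), we get
\[
\begin{aligned}
-\langle\Z,\Delta\rangle+\theta L\ttnn{\Delta}
&\le(1+\theta)L\|\mathbf P\overline\Delta\|_*+\theta L\sum_j(1-a_j)\,\sigma_ja_j+\theta\mu\sum_j\sigma_j^2a_j^2\\
&\le L\sqrt r\,\Big((1+\theta)\|\mathbf P\overline\Delta\|_F+\theta\|\mathbf Q\overline\Delta\|_F\Big)+\theta\mu\|\mathbf Q\overline\Delta\|_F^2,
\end{aligned}
\]
where the second line uses the Cauchy--Schwarz inequality together with $\rank(\mathbf P\overline\Delta)\le r$ and (\ref{sums}). Since $\|\mathbf P\overline\Delta\|_F^2+\|\mathbf Q\overline\Delta\|_F^2=\|\Delta\|_F^2$, the Cauchy--Schwarz inequality in $\mathbb R^2$ now gives (\ref{key}).
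\qed

\section*{Appendix B. Proof of Theorem \ref{thm}}

Put $\Delta:=\tilde{\X}-\X^*$ and $\varepsilon:=\sqrt{(\log d)/n}$, and note that $\rank(\overline{\X^*})=\sum_ir_i=r$. Feasibility gives $\ttnn{\Delta}\le2t$, so (\ref{param}) implies
\begin{equation}\label{consts}
\beta Lt\le\frac{\alpha_2}{6},\qquad\alpha_2\varepsilon\le\frac{\beta L}{4},\qquad
\tau_i\varepsilon\ttnn{\Delta}\le2t\tau_i\varepsilon\le\frac{\alpha_2}{2}\quad(i=1,2).
\end{equation}
Take $\X=\X^*$ in (\ref{stat}). By H\"older's inequality and $\|\nabla\loss(\X^*)\|_{\mathbf U}\le\beta L/4$,
\begin{equation}\label{basic}
\langle\nabla\loss(\tilde{\X})-\nabla\loss(\X^*),\Delta\rangle\le\beta\Big(-\langle\Z,\Delta\rangle+\frac L4\ttnn{\Delta}\Big).
\end{equation}

\textbf{Step 1}. If $\|\Delta\|_F>1$, then (\ref{rsc}), (\ref{basic}), (\ref{crude}) and (\ref{consts}) lead to the contradiction
\[
\alpha_2<\tau_2\varepsilon\ttnn{\Delta}+\frac54\beta L\ttnn{\Delta}\le\frac{\alpha_2}{2}+\frac{5\alpha_2}{12}.
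\]

\textbf{Step 2}. Thus $\|\Delta\|_F\le1$. By (\ref{consts}),
\[
\tau_1\varepsilon^2\ttnn{\Delta}^2\le\frac{\alpha_2\varepsilon}{2}\ttnn{\Delta}\le\frac{\beta L}{8}\ttnn{\Delta}.
\]
Therefore (\ref{rsc}) and (\ref{basic}), followed by (\ref{key}) with $\theta=\frac38$, give
\[
\alpha_1\|\Delta\|_F^2\le\beta\Big(-\langle\Z,\Delta\rangle+\frac38L\ttnn{\Delta}\Big)
\le\frac{\sqrt{130}}{8}\beta L\sqrt r\,\|\Delta\|_F+\frac38\beta\mu\|\Delta\|_F^2.
\]
Rearranging proves (\ref{new}). Finally, (\ref{orig}) follows from $\sqrt{130}<12$ and $8\alpha_1-3\beta\mu>2(4\alpha_1-3\beta\mu)$.
\qed

\section*{Appendix C. Proof of Proposition \ref{prop}}

Step 1 of Appendix B does not involve $\alpha_1$, so again $\|\Delta\|_F\le1$. With $\mathbf P$ and $\mathbf Q$ as in Appendix A,
\[
\ttnn{\Delta}\le\|\mathbf P\overline\Delta\|_*+\|\mathbf Q\overline{\tilde{\X}}\|_*\le\sqrt r\,\|\Delta\|_F+t.
\]
Hence $\ttnn{\Delta}^2\le2t\sqrt r\,\|\Delta\|_F+t\ttnn{\Delta}$. Moreover, $\tau_1\varepsilon^2\le\beta L/(16t)$ by (\ref{consts}). Now (\ref{rsc}), (\ref{basic}) and (\ref{key}) with $\theta=\frac5{16}$ give
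\[
\begin{aligned}
\alpha_1\|\Delta\|_F^2&\le\beta\Big(-\langle\Z,\Delta\rangle+\frac5{16}L\ttnn{\Delta}\Big)+\frac18\beta L\sqrt r\,\|\Delta\|_F\\
&\le\frac{\sqrt{466}+2}{16}\beta L\sqrt r\,\|\Delta\|_F+\frac5{16}\beta\mu\|\Delta\|_F^2.
\end{aligned}
\]
The first assertion follows because $\sqrt{466}<22$.

For the second assertion, take $n_1=2$, $n_2=n_3=1$ and $\mathbf U=1$. Tensors are then vectors $\mathbf x\in\mathbb R^2$, and $\ttnn{\cdot}$, $\|\cdot\|_{\mathbf U}$ and $\|\cdot\|_F$ all equal the Euclidean norm. Choose $n$ so large that $\varepsilon^2\le\frac1{24}$, let $\mathbf e:=(1,0)$, and set
\[
\X^*=0,\qquad\beta=k_0=\mu=1,\qquad\lambda=t=c=\varepsilon,\qquad\loss(\mathbf x)=\tfrac18\|\mathbf x-\varepsilon\mathbf e\|_2^2.
\]
Let $g$ be the MCP function with $g'(x)=\max\{\varepsilon-x,0\}$. The left side of (\ref{rsc}) equals $\frac14\|\mathcal V\|_F^2$, and $\|\nabla\loss(0)\|_2=\varepsilon/4$. Thus (\ref{rsc}) and (\ref{param}) hold with
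\[
\alpha_1=\frac5{16},\qquad\tau_1=\frac1{16\varepsilon^2},\qquad\alpha_2=\frac14,\qquad\tau_2=0.
\]
Both $\loss$ and $G_\lambda=g(\|\cdot\|_2)$ have zero gradient at the feasible point $\varepsilon\mathbf e$. This stationary point differs from $\X^*$, although $r=0$.
\qed

\begin{thebibliography}{99}

\bibitem{Aud}
K.~M.~R. Audenaert. A generalisation of Mirsky's singular value inequalities. arXiv:1410.4941, 2014.

\bibitem{FanLi}
J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its oracle properties. {\em J. Amer. Statist. Assoc.}, 96:1348--1360, 2001.

\bibitem{Fou}
S.~Foucart. Concave Mirsky inequality and low-rank recovery. {\em SIAM J. Matrix Anal. Appl.}, 39:99--103, 2018.

\bibitem{Gui}
H.~Gui, J.~Han, and Q.~Gu. Towards faster rates and oracle property for low-rank matrix estimation. In {\em Proc. International Conference on Machine Learning}, 2016.

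\bibitem{HJ}
R.~A. Horn and C.~R. Johnson. {\em Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{LS}
A.~S. Lewis and H.~S. Sendov. Nonsmooth analysis of singular values. Part I: Theory. {\em Set-Valued Anal.}, 13:213--241, 2005.

\bibitem{LiWu1}
X.~Li and D.~Wu. Low-rank matrix estimation via nonconvex spectral regularized methods in errors-in-variables matrix regression. arXiv:2403.02696, 2024.

\bibitem{LiWu2}
X.~Li and D.~Wu. Low-rank matrix recovery via nonconvex optimization methods with application to errors-in-variables matrix regression. arXiv:2412.16263, 2024.

\bibitem{LW}
P.-L. Loh and M.~J. Wainwright. Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima. {\em J. Mach. Learn. Res.}, 16:559--616, 2015.

\bibitem{RFP}
B.~Recht, M.~Fazel, and P.~A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. {\em SIAM Rev.}, 52:471--501, 2010.

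\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{Rot}
S.~Yu. Rotfel'd. Remarks on the singular numbers of a sum of completely continuous operators. {\em Funct. Anal. Appl.}, 1:252--253, 1967.

\bibitem{SNZ}
G.~Song, M.~K. Ng, and X.~Zhang. Robust tensor completion using transformed tensor singular value decomposition. {\em Numer. Linear Algebra Appl.}, 27:e2299, 2020.

\bibitem{SLLZ}
Z.~Song, J.~Liu, H.~Lian, and W.~Zhao. Robust tensor regression with nonconvexity: Algorithmic and statistical theory. arXiv:2605.07448, 2026.

\bibitem{Tho}
R.~C. Thompson. Convex and concave functions of singular values of matrix sums. {\em Pacific J. Math.}, 66:285--290, 1976.

\bibitem{XNZ}
S.~Xia, M.~K. Ng, and X.~Zhang. Low-rank tensor learning by generalized nonconvex regularization. arXiv:2410.18402, 2024.

\bibitem{Yao}
Q.~Yao, Y.~Wang, B.~Han, and J.~T. Kwok. Low-rank tensor learning with nonconvex overlapped nuclear norm regularization. {\em J. Mach. Learn. Res.}, 23(136):1--60, 2022.

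\bibitem{YueSo}
M.-C. Yue and A.~M.-C. So. A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery. {\em Appl. Comput. Harmon. Anal.}, 40:396--416, 2016.

\bibitem{MCP}
C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. {\em Ann. Statist.}, 38:894--942, 2010.

\end{thebibliography}

\end{document}
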